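# On A Necessary And Sufficient Condition For Posterior Consistency In Bounded Oscillatory Models: A Zero–One Law And The Cosine Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bariletto and Walker have argued that Hellinger inconsistency under Kullback–Leibler support requires a prior tailored to the true density. They conjectured that, in the model $f_\theta(x)\propto 1+\cos\theta x$ on $[0,1]$, no continuous and eventually decreasing prior can average the oscillations out to the uniform density. We disprove the conjecture and locate the exact boundary of consistency. Take any prior that gives mass of order $t$ to small intervals $[0,t]$, and let $w_j$ be its mass on $[j,j+1)$. The posterior is almost surely consistent at the uniform density if and only if $\sum_j w_j\ln^{1/4}(1/w_j)<\infty$. Otherwise, the posterior mass of a fixed Hellinger ball around the truth has lower limit zero almost surely. Consistency in probability has a strictly weaker exact criterion. The series test holds for a general class of models with bounded likelihood ratios that split into testable, nearly orthogonal bands. Under a prior mass condition at the truth, its exponent is half the local dimension of the prior. The class includes a sinusoid of unknown amplitude, phase and frequency on an unknown log-polynomial background. There the exponent is $1/2$, and a single smooth prior can violate almost sure consistency at every background density.

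## 1 Introduction

If the true density lies in the Kullback–Leibler (KL) support of the prior, the posterior is consistent in the weak topology (Schwartz, 1965). Barron's counterexample shows that it need not be consistent in the Hellinger metric (Barron, 1988; Barron et al., 1999). The standard remedies bound the entropy of a sieve (Barron et al., 1999; Ghosal et al., 1999) or require the square roots of the prior masses of a Hellinger cover to be summable (Walker, 2004). They make the posterior mass of distant densities exponentially small, a property for which necessary and sufficient conditions are known (Barron, 1988; Xing and Ranneby, 2008). They leave open what happens when the decay is slower, and that is where consistency turns into inconsistency.

Bariletto and Walker (2025) approach this boundary from the side of failure. For a class of bounded models, they show that inconsistency forces the prior to give mass about $e^{-\gamma n}$ to densities with likelihood ratio about $e^{\gamma n}$, for some $\gamma>0$. They interpret this alignment as requiring knowledge of the truth and, in essence, carefully placed atoms. Their test case is the family

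$$f_\theta(x)\propto 1+\cos\theta x,\qquad x\in[0,1],\quad\theta\ge0,$$

of Bariletto, Flores and Walker (2025), in which the uniform distribution appears both at $\theta=0$ and as a weak limit at infinity. They leave open how to construct an inconsistent prior with full KL support for this family, and conjecture that a continuous, eventually decreasing prior cannot average its oscillations out.

We solve this problem for every prior with $\Pi(\theta\le t)\asymp t$ as $t\to0$, with no restriction away from the origin. Writing $w_j=\Pi(j\le\theta<j+1)$, almost sure consistency at the uniform density holds exactly when

$$\sum_j w_j\ln^{1/4}(1/w_j)<\infty .$$

For eventually decreasing prior densities, the condition reads $\int\ln^{1/4}(e+\theta)\,\Pi(\mathrm d\theta)<\infty$. We give a smooth decreasing prior whose posterior leaves a neighborhood of the truth permanently. We also show that the alignment above holds, with $\gamma=1-\ln2$, for many diffuse priors, including consistent ones.

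Our main result, Theorem 3, proves the series test for general bounded models made of nearly orthogonal bands, and allows an unknown exponential family background. The main difficulty is necessity. The series can diverge while the posterior is consistent in probability, so the failure need not be visible at deterministic sample sizes. We find it at stopping times. The contribution of a group of light bands to the marginal likelihood is a martingale with bounded multiplicative upward jumps. Its chance of overtaking the densities near the truth can be bounded from below, and these chances add up to infinity when the series diverges.

Several ingredients are classical. Comparing a poorly testable set with the prior mass of a shrinking neighborhood underlies the sufficient conditions of Ghosal et al. (2000) and Kleijn (2021), and our sufficiency argument is a maximal version of that comparison. Martingales of restricted marginal likelihoods were used by Walker (2004). Lemma 4 is the second moment method of minimax testing (Ingster and Suslina, 2003). The competition among exponentially many nearly orthogonal signals is familiar from threshold effects in signal estimation (Merhav, 2011). An exceptional truth at the center of the prior also occurs in nonparametric binary regression (Diaconis and Freedman, 1993; Coram and Lalley, 2006). More recently, Bariletto and Walker (2026a,b) have described the geometry of oscillating sequences and given sufficient conditions for Gaussian mixtures. These works do not supply a converse of the kind proved here.

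Section 2 introduces the class of models and four lemmas. Section 3 treats the cosine model and disproves the conjecture. Section 4 proves the exact criteria, and Section 5 discusses their scope.

## 2 Formal setup and preliminary results

Let $X_1,X_2,\dots$ be iid from $F_\star$ on a separable metric space $\mathbb X$, and let $\mathcal F_n=\sigma(X_{1:n})$. We take densities with respect to $F_\star$, so that $f_\star=1$ and the likelihood ratio is $R_n(f)=\prod_{i\le n}f(X_i)$. Unmarked integrals are with respect to $F_\star$, and $\|\cdot\|$ is the norm of $L^2(F_\star)$. We write $P_f$ for the law of an iid sequence from $f$, and $P_\star$ for the true law. All families of densities are jointly measurable.

Let $d_h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $A_\varepsilon=\{f:d_h(f,f_\star)\le\varepsilon\}$. The posterior is *strongly consistent* if $\Pi(A_\varepsilon\mid X_{1:n})\to1$ almost surely for every $\varepsilon>0$. It is *consistent in probability* if this convergence holds in $P_\star$-probability.

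The model has two components. The first is a family $\mathbb G$ of densities, partitioned into countably many measurable *bands* $\mathbb G_0,\mathbb G_1,\dots$. The second is a background. Let $T:\mathbb X\to\mathbb R^p$ be bounded with $\int T=0$, and let $\Lambda\subset\mathbb R^p$ be a compact convex set with nonempty interior that contains $0$. The model consists of the densities

$$g_\lambda=\frac{g\,q_\lambda}{\int g\,q_\lambda},\qquad q_\lambda=\frac{e^{\lambda\cdot T}}{\int e^{\lambda\cdot T}},\qquad g\in\mathbb G,\quad\lambda\in\Lambda .$$

We allow $p=0$, in which case the model is $\mathbb G$. Under the prior $\Pi$, the components $g\sim\nu$ and $\lambda\sim\mu$ are independent, and $\mu$ has a density bounded away from zero and infinity on $\Lambda$. Discarding bands of mass zero, put

$$w_j=\nu(\mathbb G_j),\qquad I_j=1+\ln(1/w_j),\qquad \tau(s)=\sum_{j:\,I_j>s}w_j .$$

At most $e^s$ bands have $I_j\le s$.

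**Assumption 1.** There are constants $b\ge2$ and $M\in\mathbb N$ with the following properties.

(a) Every $g_\lambda$ is bounded by $b$, and the covariance matrix of $T$ under $g_\lambda$ has eigenvalues at least $1/b$.

(b) For each $j$ there are measurable functions $\psi_{j1},\dots,\psi_{jM}:\mathbb X\to[-1,1]$ such that

$$\max_l\Big|\int\psi_{jl}\,(g_\lambda-1)\Big|\ge\frac{\|g-1\|+|\lambda|}{M}\qquad(g\in\mathbb G_j,\ \lambda\in\Lambda).$$

(c) For each $n\ge2$ there is a symmetric relation $\sim_n$ on the band indices, relating each index to at most $n^M$ indices, such that if $j\not\sim_n0$ and $j\not\sim_n k$, then

$$\Big|\int(g-1)\,g'_\lambda\Big|\le n^{-3}\qquad(g\in\mathbb G_j,\ g'\in\mathbb G_k,\ \lambda\in\Lambda).$$

Thus each band can be tested against the truth with a fixed number of statistics, and most pairs of bands are nearly orthogonal. We call band $j$ *$n$-remote* if $j\not\sim_n0$.

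**Assumption 2.** For some $\kappa>0$, all $j$ and all $t\in(0,1]$,

$$\nu(g\in\mathbb G_j:\|g-1\|\le t)\le Mw_jt^{2\kappa},\qquad \nu(g\in\mathbb G_0:\|g-1\|_\infty\le t)\ge t^{2\kappa}/M .$$

The number $2\kappa$ is the local dimension of $\nu$ at the truth. The assumption does not restrict how mass is distributed among the bands $j\ge1$. It makes $1$ a uniform limit of members of $\mathbb G_0$. Hence Assumption 1(a) also holds for $q_\lambda$, and Assumption 1(c) also holds with $k=0$ and $g'=1$.

Below, $c$ and $C$ are positive constants that may change from line to line. From Assumption 1(b), the inequality $\int|f-1|\le2d_h(f,f_\star)$, and the uniform estimate $g_\lambda=g\,(1+O(|\lambda|))$, we have

$$\frac{\|g-1\|+|\lambda|}{2M}\le d_h(g_\lambda,f_\star)\le C(\|g-1\|+|\lambda|).\tag{1}$$

For measurable $S\subset\mathbb G$, define

$$B_n(S)=\int_SR_n(g)\,\nu(\mathrm dg),\qquad Z_n(S)=\int_S\int_\Lambda R_n(g_\lambda)\,\mu(\mathrm d\lambda)\,\nu(\mathrm dg).$$

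The denominator of the posterior is $Z_n=Z_n(\mathbb G)$. Also put

$$Y_n=\int_\Lambda R_n(q_\lambda)\,\mu(\mathrm d\lambda),\qquad W_n=n^{-1/2}\Big|\sum_{i\le n}T(X_i)\Big| ,$$

so that $Y_n=1$ and $W_n=0$ when $p=0$. We repeatedly use Ville's inequality: a nonnegative supermartingale $U$ satisfies $P(\sup_{n\ge m}U_n>u\mid\mathcal F_m)\le U_m/u$.

Assumptions 1 and 2 are in force for the rest of this section. The second one places $f_\star$ in the KL support of $\Pi$, so the following result applies.

**Lemma 1** (Barron et al., 1999, Lemma 4)**.** *If $f_\star$ is in the KL support of $\Pi$, then for every $\delta>0$, almost surely $Z_n\ge e^{-\delta n}$ for all large $n$.*

The next lemma separates the background from the remote bands.

**Lemma 2.** *(a) Let $m\ge2$. If $g$ lies in an $m$-remote band, then $|\int Tg|\le Cm^{-3/2}$. If $S$ is a set of such densities and $n\le m^2$, then*

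$$\tfrac12Y_nB_n(S)\le Z_n(S)\le2Y_nB_n(S).$$

*(b) With $\mu_n(\mathrm d\lambda)=R_n(q_\lambda)\mu(\mathrm d\lambda)/Y_n$,*

$$Y_n\ge cn^{-p/2}e^{-W_n},\qquad\int|\lambda|\,\mu_n(\mathrm d\lambda)\le Cn^{-1/2}(1+W_n).$$

*Proof.* (a) Assumption 1(c) with $g'=1$ gives $|\int gq_\lambda-1|\le m^{-3}$. The comparison of $Z_n(S)$ with $Y_nB_n(S)$ follows from

$$R_n(g_\lambda)=R_n(g)\,R_n(q_\lambda)\Big(\int gq_\lambda\Big)^{-n}.\tag{2}$$

Moreover, $\int gq_\lambda-1=\lambda\cdot\int Tg+O(|\lambda|^2)$. Apply this at $m^{-3/2}\lambda_1,\dots,m^{-3/2}\lambda_p$, where $\lambda_1,\dots,\lambda_p\in\Lambda$ is a fixed basis of $\mathbb R^p$, to bound $\int Tg$.

(b) Put $z=\sqrt n|\lambda|$. The covariance bounds and the convexity of $\Lambda$ give

$$-zW_n-Cz^2\le\ln R_n(q_\lambda)\le zW_n-cz^2 .$$

Since $\mu(z\le1)\ge cn^{-p/2}$, the first claim follows. Consequently, for a large constant $C_1$, the density of $\mu_n$ is at most $Cn^{p/2}e^{-cz^2}$ on $\{z\ge C_1(1+W_n)\}$. Integration gives the second claim. ∎

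We next construct tests whose threshold depends on the mass of the band.

**Lemma 3.** *Let $c_0=1/(8M^2)$. For $n\ge1$ and $y\ge1$ there are events $\Omega_{n,y},\Omega'_{n,y}\in\mathcal F_n$, each of $P_\star$-probability at least $1-Ce^{-y}$, such that for all $j$, $g\in\mathbb G_j$ and $\lambda\in\Lambda$,*

$$P_{g_\lambda}(\Omega_{n,y})\le\exp\{I_j+y-c_0n(\|g-1\|+|\lambda|)^2\},\tag{3}$$

$$E_\star\big[Z_n(\mathbb G_j)1_{\Omega'_{n,y}}\big]\le Cy^{p+\kappa}n^{-p/2}\,w_j\min(1,I_j/n)^\kappa .\tag{4}$$

*Proof.* Let $\Omega_{n,y}$ be the event that

$$\Big|\sum_{i\le n}\Big(\psi_{jl}(X_i)-\int\psi_{jl}\Big)\Big|\le\sqrt{2n(I_j+y)}\quad\text{for all }j,l,$$

and let $\Omega'_{n,y}=\Omega_{n,y}\cap\{W_n\le y\}$. Hoeffding's inequality and $\sum_je^{-I_j}\le1$ give the probability bounds.

Put $\Delta=(\|g-1\|+|\lambda|)/M$. If $n\Delta^2/8<I_j+y$, then (3) is trivial. Otherwise the threshold for band $j$ is at most $n\Delta/2$, while one of its sums has mean of modulus at least $n\Delta$ under $P_{g_\lambda}$. Hoeffding's inequality gives $P_{g_\lambda}(\Omega_{n,y})\le e^{-n\Delta^2/8}$, proving (3).

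For (4), fix $g$ and let $u(\lambda)=\int Tg_\lambda$. Its Jacobian is the covariance matrix of $T$, so $|u(\lambda)-u(\lambda')|\ge|\lambda-\lambda'|/b$. If $\lambda_g$ minimizes $|u|$ over $\Lambda$, it follows that $|u(\lambda)|\ge|\lambda-\lambda_g|/(2b)$. When $\sqrt n|u(\lambda)|\ge2y$, Hoeffding's inequality gives $P_{g_\lambda}(W_n\le y)\le e^{-cn|u(\lambda)|^2}$. Therefore

$$\int P_{g_\lambda}(W_n\le y)^{1/2}\,\mu(\mathrm d\lambda)\le Cy^pn^{-p/2}.$$

Now $E_\star[R_n(g_\lambda)1_{\Omega'_{n,y}}]\le P_{g_\lambda}(\Omega_{n,y})^{1/2}P_{g_\lambda}(W_n\le y)^{1/2}$. By (3), the left side of (4) is thus at most $Cy^pn^{-p/2}$ times

$$\int_{\mathbb G_j}\min\big\{1,e^{(I_j+y-c_0n\|g-1\|^2)/2}\big\}\,\nu(\mathrm dg)=\int_0^\infty\nu\big(g\in\mathbb G_j:c_0n\|g-1\|^2\le I_j+y+2z\big)e^{-z}\,\mathrm dz .$$

By Assumption 2, this is at most $w_j\min\{1,C(yI_j/n)^\kappa\}$. ∎

The last lemma shows that sufficiently light bands imitate the truth collectively. Set $L=3+\ln b$, and let $H_n$ be the union of the $n$-remote bands with $I_j>Ln$. At most $n^M$ bands fail to be remote, so for large $n$

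$$\nu(H_n)\ge\tau(Ln)-e^{-n}.\tag{5}$$

**Lemma 4.** *Let $S_n\subset H_n$ satisfy $\nu(S_n)\ge e^{-n/2}$ for $n$ in an infinite set of integers. Along that set, $B_n(S_n)/\nu(S_n)\to1$ in $L^2(P_\star)$ and almost surely.*

*Proof.* We have $E_\star B_n(S_n)=\nu(S_n)$ and $E_\star[R_n(g)R_n(g')]=(\int gg')^n$. For $g,g'\in S_n$, the last quantity is at most $(1+n^{-3})^n$ if their bands are unrelated, and at most $b^n$ in any case. For fixed $g$, the related bands within $H_n$ have total mass at most $n^Me^{1-Ln}$. Hence

$$\operatorname{Var}_\star\frac{B_n(S_n)}{\nu(S_n)}\le\frac2{n^2}+\frac{n^Me^{1-3n}}{\nu(S_n)},$$

which is summable. ∎

The ratio in Lemma 4 is the joint predictive density of $n$ observations under $\nu$ conditioned on $S_n$. Averaging over light bands therefore recovers the true law of the whole sample, without any symmetry of the prior.

## 3 The cosine model

Let $\mathbb X=[0,1]$. We consider two families of Lebesgue densities. The first is

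$$f(x)\propto e^{\lambda x}(1+\cos\theta x),\qquad\theta\ge0,\tag{C}$$

where $\lambda$ is either absent ($p=0$, the original cosine model) or unknown ($p=1$). The prior on $\theta$ is any Borel probability measure with $\Pi(\theta\le t)\asymp t$ as $t\to0$. The second is

$$f(x)\propto e^{\lambda_1x+\dots+\lambda_px^p}\{1+a\cos(\theta x+\varphi)\},\qquad a\in[0,1],\quad\theta\ge1,\quad\varphi\in[0,2\pi),\tag{S}$$

with any $p\ge0$. Here $(\theta,\varphi)$ has an arbitrary prior, and $a$ is independent of it with $\Pi(a\le t)\asymp t$. Models with a periodic factor of unknown frequency are used to search for signals in event times (Gregory and Loredo, 1992).

In both families, $\lambda$ is independent of the other parameters. It ranges over a compact convex set with nonempty interior, on which its density is bounded away from zero and infinity. The truth is a *background density*: it has no periodic factor, and its coefficient $\lambda_\star$ is any point of that set. For $p=0$ this is the uniform density.

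To obtain the setup of Section 2, translate $\lambda$ by $\lambda_\star$, center $T(x)=(x,\dots,x^p)$, and let $g$ be the periodic factor normalized with respect to $F_\star$. The bands are $\{j\le\theta<j+1\}$, and the lowest band of positive mass plays the role of $\mathbb G_0$. The weights $w_j$ do not depend on $\lambda_\star$.

**Lemma 5.** *At every background density, Assumptions 1 and 2 hold, with $\kappa=1/4$ for (C) and $\kappa=1/2$ for (S). In (C), $\|g-1\|$ is bounded away from zero outside $\mathbb G_0$.*

*Proof.* Regard (C) as the case $a=1$, $\varphi=0$. Let $\bar q_\lambda$ be the Lebesgue density of the background, so that $\bar q_0$ is the truth. These densities are uniformly positive and uniformly bounded in $C^1$, and $\|\bar q_\lambda-\bar q_0\|_{C^1}\le C|\lambda|$.

Integration by parts shows that $\int\bar q_\lambda\{1+a\cos(\theta x+\varphi)\}\mathrm dx=1+O(a/(1+\theta))$. This integral is positive and continuous in the parameters, so it is bounded away from zero. The densities in the model are therefore uniformly bounded. By the Remez inequality, the Lebesgue measure of $\{|v\cdot T-z|\le t\}$ tends to zero with $t$, uniformly over unit vectors $v$ and real $z$. This gives the covariance bound and proves Assumption 1(a).

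Uniformly in $x$, we have $g-1=a\cos(\theta x+\varphi)+O(a/(1+\theta))$. Another integration by parts yields

$$\Big|\int(g-1)g'_\lambda\Big|\le\frac C{1+\theta}+\frac C{1+|\theta-\theta'|}.$$

Assumption 1(c) follows by relating two bands when their distance is at most a large multiple of $n^3$.

Put $\rho=\min(1,\theta^2)$ in (C) and $\rho=a$ in (S), so that $\|g-1\|_\infty\le C\rho$. We claim that each band has a bounded number of test functions $\psi_l$, with values in $[-1,1]$, for which

$$\max_l\Big|\int\psi_l\,(f-\bar q_0)\,\mathrm dx\Big|\ge c(\rho+|\lambda|).\tag{6}$$

For $\theta\in[j,j+1)$ with $j\ge1$,

$$\int e^{-\mathrm ijx}(f-\bar q_0)\,\mathrm dx=\frac a2e^{\mathrm i\varphi}\int\bar q_\lambda e^{\mathrm i(\theta-j)x}\,\mathrm dx+O\Big(\frac{a+|\lambda|}j\Big),$$

$$\int T(f-\bar q_0)\,\mathrm dx=\int T(\bar q_\lambda-\bar q_0)\,\mathrm dx+O(a/j).$$

The leading terms have moduli at least $(a/2)\cos1$ and $c|\lambda|$. Thus (6) holds for all $j$ beyond some $J$, with test functions $\cos jx,\sin jx,x,\dots,x^p$.

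For the remaining bands, consider the functions $(f-\bar q_0)/(\rho+|\lambda|)$, and take a sequence of them with convergent parameters. There are two cases.

- If $\rho+|\lambda|$ has a positive limit, the sequence has a nonzero limit in $L^1$. Indeed, when $a\theta\ne0$, the entire function $1+a\cos(\theta x+\varphi)$ has complex zeros and cannot be the exponential of a polynomial. When $a\theta=0$, the equality $f=\bar q_0$ forces $\lambda=0$.
- If $\rho+|\lambda|\to0$, a first-order expansion gives a subsequential limit $\bar q_0\,(U-\int U\bar q_0\,\mathrm dx)$. Here $U=\lambda'\cdot T-\rho'x^2/4$ in (C) and $U=\lambda'\cdot T+\rho'\cos(\theta x+\varphi)$ in (S), with $\rho'+|\lambda'|=1$. In either model $U$ is not constant.

These functions therefore have compact closure in $L^1$, on which the norm has a positive minimum. Cover the closure by finitely many balls centered in it, with radius half that minimum. The signs of the centers satisfy (6).

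This proves Assumption 1(b). Taking $\lambda=0$ in (6) also gives $\|g-1\|\asymp\|g-1\|_\infty\asymp\rho$, from which Assumption 2 and the last assertion follow. ∎

The function $\tau$ can be compared with the tail of $\theta$. For large $s$,

$$\Pi(\theta>e^{2s})\le\tau(s)\le\Pi(\theta>e^{s/2})+6e^{-s/2}.\tag{7}$$

The upper bound holds for every prior, since at most $2e^{s/2}$ bands have $j\le e^{s/2}$. The lower bound holds when $w_j$ is eventually nonincreasing, since then $w_j\le C/j$.

### 3.1 Inconsistency

Call a model from Section 2 *separated* if $\|g-1\|$ is bounded away from zero outside finitely many bands, as in (C). By (1), some ball $A_\varepsilon$ then involves only finitely many bands. Write $G_n=\int_{A_\varepsilon}R_n\,\mathrm d\Pi$. By (4),

$$E_\star[G_n1_{\Omega'_{n,y}}]\le Cy^{p+\kappa}n^{-p/2-\kappa}.\tag{8}$$

For large $n$, these bands are disjoint from $H_n$, and Lemma 2 gives

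$$\frac{\Pi(A_\varepsilon^c\mid X_{1:n})}{\Pi(A_\varepsilon\mid X_{1:n})}\ge\frac{cn^{-p/2}e^{-W_n}B_n(H_n)}{G_n}.\tag{9}$$

For $r>0$, consider the positive, analytic and decreasing prior density

$$\pi_r(\theta)=\frac{r}{(e+\theta)\ln^{1+r}(e+\theta)},\qquad\theta\ge0 .$$

**Theorem 1.** *In model (C), give $\theta$ the prior $\pi_r$ with $r<1/4$. Every background density lies in the KL support, and at each of them there is $\varepsilon>0$ such that $\Pi(A_\varepsilon\mid X_{1:n})\to0$ almost surely.*

*Proof.* KL support follows from Lemma 5. Since $\Pi(\theta>t)=\ln^{-r}(e+t)$, relations (5) and (7) and Lemma 4 give $B_n(H_n)\ge cn^{-r}$ for all large $n$, almost surely.

Let $m=2^y$ with $y\in\mathbb N$. By (8) and Markov's inequality,

$$P_\star\big(G_m>y^{p+\kappa+2}m^{-p/2-\kappa}\big)\le Ce^{-y}+Cy^{-2}.$$

By Ville's inequality, $P_\star(\sup_{n\ge m}G_n>y^2G_m)\le y^{-2}$. The Borel–Cantelli lemma yields $G_n\le n^{-p/2-1/4+o(1)}$ almost surely. Also, $W_n=O(\sqrt{\ln n})$ almost surely. The odds in (9) are therefore at least $n^{1/4-r-o(1)}$. ∎

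With $p=0$, Lemma 4 and Theorem 1 disprove the conjecture. With $p=1$, one fixed prior on a two-parameter model fails at a continuum of truths.

We now turn to the alignment in Theorem 4 of Bariletto and Walker (2025).

**Theorem 2.** *Consider (C) with $p=0$ and uniform data, and suppose that $\ln\tau(s)=o(s)$. Let $\gamma=1-\ln2$. For every $\delta>0$, almost surely all limit points of*

$$-n^{-1}\ln\Pi\big(\{f:|n^{-1}\ln R_n(f)-\gamma|\le\delta\}\big)$$

*lie in $[\gamma-\delta,\gamma+\delta]$.*

*Proof.* Denote the displayed set of densities by $D_n$. As $\theta\to\infty$,

$$\int f_\theta\ln f_\theta\to\frac1{2\pi}\int_0^{2\pi}(1+\cos t)\ln(1+\cos t)\,\mathrm dt=\gamma .$$

Under $f_\theta$, the variable $\exp|\ln f_\theta(X_1)|$ has mean at most $b+1$. The smallest frequency in $H_n$ tends to infinity. Chernoff's bound therefore gives $P_f(f\notin D_n)\le2e^{-cn}$ for large $n$, uniformly over $f\in H_n$.

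It follows that $E_\star\int_{H_n\setminus D_n}R_n\,\mathrm d\Pi\le2e^{-cn}$, so this integral is exponentially small almost surely. By (5) and Lemma 4, $\int_{D_n}R_n\,\mathrm d\Pi\ge e^{-o(n)}$ almost surely. The same integral is at most $Z_n$, and $Z_n\le n^2$ for large $n$ by Markov's inequality and the Borel–Cantelli lemma. The claim follows because $e^{(\gamma-\delta)n}\le R_n\le e^{(\gamma+\delta)n}$ on $D_n$. ∎

Theorem 2 applies to every $\pi_r$. The alignment thus needs no atoms, and $\gamma$ is determined by the shape of the cosine. We will see that $\pi_r$ is strongly consistent for $r>1/4$, so the alignment does not distinguish consistent priors from inconsistent ones.

## 4 A necessary and sufficient condition for Hellinger consistency

The distinction is made by a moment of the information $I_j$.

**Theorem 3.** *Under Assumptions 1 and 2, the posterior is strongly consistent at $f_\star$ if and only if*

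$$\sum_jw_j\ln^\kappa(1/w_j)<\infty.\tag{10}$$

*If the series diverges, there is $\varepsilon>0$ such that $\liminf_n\Pi(A_\varepsilon\mid X_{1:n})=0$ almost surely.*

Throughout the proof, $m$ runs through the sufficiently large powers of two. Condition (10) is equivalent to $\sum_jw_jI_j^\kappa<\infty$, and hence to $\sum_mm^\kappa\tau(\eta m)<\infty$ for any fixed $\eta>0$.

*Proof of sufficiency.* We first bound the denominator for $m\le n\le2m$. Let $V_m=\{g\in\mathbb G_0:\|g-1\|_\infty\le m^{-1/2}\}$, and let $\bar u$ be the average of $g-1$ under $\nu(\cdot\mid V_m)$. For $g\in V_m$,

$$\ln g\ge g-1-\frac1m,\qquad\ln\int gq_\lambda\le\int(g-1)(q_\lambda-1)\le Cm^{-1/2}|\lambda| .$$

Use (2) and apply Jensen's inequality with respect to $\nu(\cdot\mid V_m)\otimes\mu_n$. By Assumption 2 and Lemma 2(b), for some constant $C_2$,

$$Z_n\ge cm^{-\kappa}Y_n\exp\Big\{\sum_{i\le n}\bar u(X_i)-\frac{C_2}{\sqrt m}\Big|\sum_{i\le n}T(X_i)\Big|\Big\}\ge cm^{-\kappa}Y_n\min_{v\in\mathcal V}e^{-\sum_{i\le n}v(X_i)}.\tag{11}$$

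Here $\mathcal V$ consists of the $2^p$ functions $-\bar u+C_2m^{-1/2}z\cdot T$ with $z\in\{-1,1\}^p$. Each satisfies $|v|\le Cm^{-1/2}$. If $g$ is in an $m$-remote band, Assumption 1(c) and Lemma 2(a) give $|\int vg|\le C/m$, and therefore

$$\int e^vg\le1+C/m.\tag{12}$$

Fix $\varepsilon>0$. By (1), there is $\eta>0$ such that $c_0(\|g-1\|+|\lambda|)^2\ge3\eta$ whenever $g_\lambda\notin A_\varepsilon$. Split $A_\varepsilon^c$ into three parts according to the band of $g$.

The first part comes from bands with $I_j\le\eta m$. By (3), its contribution to the posterior numerator has expectation at most $e^{-\eta m}$ on $\Omega_{n,\eta m}$. The second comes from bands with $I_j>\eta m$ that are not $m$-remote. Its prior mass is at most $m^Me^{1-\eta m}$. Apply Markov's inequality, a union bound over $n\in[m,2m]$, and the Borel–Cantelli lemma. Almost surely, these two parts contribute at most $e^{-\eta m/2}$ throughout every sufficiently late block. By Lemma 1, their posterior mass tends to zero almost surely.

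For the third part, let $S$ be the union of the $m$-remote bands with $I_j>\eta m$. Lemma 2(a) and (11) give

$$\frac{Z_n(S)}{Z_n}\le Cm^\kappa\sum_{v\in\mathcal V}\int_S\prod_{i\le n}g(X_i)e^{v(X_i)}\,\nu(\mathrm dg).$$

By (12), each integral, divided by $(1+C/m)^n$, is a nonnegative supermartingale with initial value at most $\tau(\eta m)$. Hence, for $\delta>0$,

$$P_\star\Big(\max_{m\le n\le2m}\frac{Z_n(S)}{Z_n}>\delta\Big)\le C\delta^{-1}m^\kappa\tau(\eta m).\tag{13}$$

Under (10) these probabilities are summable, and strong consistency follows. ∎

*Proof of necessity.* Assume that the series diverges. Define

$$h(s)=\sum_jw_j\min(1,I_j/s)^\kappa,\qquad s\ge1 .$$

The function $h$ is nonincreasing and at most $1$. The function $s^\kappa h(s)$ is nondecreasing, at least $1$, and tends to infinity. Summing (4) over $j$ shows that

$$Z_m=O_{P_\star}\big(m^{-p/2}h(m)\big).\tag{14}$$

**Step 1: a divergent series.** In the identity $1=\sum_jw_j\min(1,I_j/s)^\kappa/h(s)$, the $j$th term is at most $w_j/h(I_j)$ and tends to zero as $s\to\infty$. Dominated convergence therefore forces

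$$\sum_j\frac{w_j}{h(I_j)}=\infty.\tag{15}$$

Series of this form also appear in the theory of random walks without a mean (Erickson, 1973).

Choose $t_0$ with $Mt_0^{2\kappa}=1/2$. Let $S_m$ consist of the densities $g$ with $\|g-1\|>t_0$ whose band $j$ satisfies

$$Lm<I_j\le2Lm,\qquad I_k>Lm/2\ \text{ for every }k\sim_mj .$$

By symmetry of $\sim_m$, the second requirement removes mass at most $e^{Lm/2}m^Me^{1-Lm}\le e^{-m}$. By Assumption 2,

$$\nu(S_m)\ge\tfrac12\sum_{Lm<I_j\le2Lm}w_j-e^{-m}.$$

For these indices, $h(m)\le(2L)^\kappa h(I_j)$. Together with (15) and $h(m)\ge m^{-\kappa}$, this gives

$$\sum_m\frac{\nu(S_m)}{h(m)}=\infty.\tag{16}$$

From now on we keep only those $m$ with $\nu(S_m)\ge e^{-m/2}$, which preserves (16).

For large $m$ we have $I_0\le Lm/2$, so $S_m\subset H_m$. Also $\nu(S_m)\le h(m)$. Finally, the bands related to the band of any $g\in S_m$ have total mass at most $m^Me^{1-Lm/2}\le e^{-m}$.

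**Step 2: a change of measure.** Write $B_n=B_n(S_m)$. Let $Q_m$ be the law obtained by drawing $g$ from $\nu(\cdot\mid S_m)$ and then drawing the data iid from $g$. Its density on $\mathcal F_n$ with respect to $P_\star$ is $B_n/\nu(S_m)$. By Lemma 4,

$$\sup_{V\in\mathcal F_m}|Q_m(V)-P_\star(V)|\to0.\tag{17}$$

Fix an integer $D>(2L+1)/(c_0t_0^2)$. For a fixed $K\ge2$, define

$$\sigma=\inf\{n\ge m:B_n\ge Kh(m)\}.$$

Lemma 4, (17) and $\nu(S_m)\le h(m)$ imply $Q_m(\sigma=m)\to0$. On $\{\sigma>Dm\}$ we have $B_{Dm}<K$, so Lemma 3 yields

$$Q_m(\sigma>Dm)\le Q_m(\Omega_{Dm,m})+\frac{K\,P_\star(\Omega_{Dm,m}^c)}{\nu(S_m)}\le e^{(2L+1-c_0Dt_0^2)m}+CKe^{-m/2}.$$

Consequently,

$$Q_m(m<\sigma\le Dm)\to1.\tag{18}$$

**Step 3: the densities near the truth.** Put $\varepsilon=1/(4bD)$ and $G_n=\int_{A_\varepsilon}R_n\,\mathrm d\Pi$. We claim that there is a constant $K_0$, independent of $K$, such that for large $m$

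$$Q_m\big(G_n\le K_0h(m)Y_n\text{ for all }m\le n\le Dm\big)\ge9/10.\tag{19}$$

Write $\ell_m=m^{-p/2}h(m)$. We exclude four events, each of $Q_m$-probability at most $1/40$.

First, (14) and (17) provide $K_1$ with $Q_m(Z_m>K_1\ell_m)\le1/40$.

For the next two, condition on $g\in S_m$ and write $G_n=G_n'+G_n''$. Here $G'_n$ collects the bands unrelated to that of $g$ under $\sim_m$, and $G_n''$ collects the related ones. Under $P_g$, each new factor $f(X_i)$ has mean $\int gf$.

For the densities in $G_n'$, this mean is at most $1+m^{-3}$. Thus $G_n'(1+m^{-3})^{-n}$ is a $P_g$-supermartingale, and $G'_m\le Z_m$. By Ville's inequality,

$$P_g\Big(Z_m\le K_1\ell_m,\ \max_{m\le n\le Dm}G_n'>80K_1\ell_m\Big)\le1/40 .$$

For the densities in $G_n''$, we have $\int gf\le1+b\int|f-1|\le1+2b\varepsilon$. Thus $G_n''e^{-2b\varepsilon n}$ is a $P_g$-supermartingale. Its initial value is at most $e^{-m}$ by Step 1, so

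$$P_g\Big(\max_{n\le Dm}G''_n>\ell_m\Big)\le e^{-m/2}/\ell_m\to0 .$$

Both estimates are uniform in $g$, and hence hold under $Q_m$.

Finally, $|\int Tg|\le Cm^{-3/2}$ by Lemma 2(a). Kolmogorov's inequality provides $K_2$ with $Q_m(\max_{m\le n\le Dm}W_n>K_2)\le1/40$.

Outside these four events, $G_n\le(80K_1+1)\ell_m$ throughout $[m,Dm]$, and $Y_n\ge cm^{-p/2}$ there by Lemma 2(b). This proves (19).

**Step 4: return to the true law.** Define

$$E_m=\{m<\sigma\le Dm,\ G_\sigma\le K_0h(m)Y_\sigma\}\in\mathcal F_{Dm}.$$

By (18) and (19), $Q_m(E_m)\ge3/4$ for large $m$. On $E_m$, Lemma 2(a) gives $Z_\sigma\ge Y_\sigma B_\sigma/2$, and therefore

$$\Pi(A_\varepsilon\mid X_{1:\sigma})\le2K_0/K.\tag{20}$$

Since $B_{n+1}\le bB_n$, we also have $B_\sigma\le bKh(m)$ on $E_m$. Put $a_m=\nu(S_m)/(bKh(m))$. For $V\in\mathcal F_m$, summing over the possible values of $\sigma$ gives

$$Q_m(E_m\cap V)=\frac{E_\star[B_\sigma1_{E_m\cap V}]}{\nu(S_m)}\le\frac{P_\star(E_m\cap V)}{a_m}.$$

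Apply this to $N_m=\{P_\star(E_m\mid\mathcal F_m)<a_m/4\}$. We obtain $Q_m(E_m\cap N_m)\le1/4$, and so $Q_m(N_m)\le1/2$. By (17), $P_\star(N_m)\le2/3$ for large $m$.

By (16), $\sum_ma_m=\infty$. Restricting $\log_2m$ to a suitable residue class, we may keep this divergence while making successive values of $m$ differ by a factor of at least $D$. Along this sequence, $\sum_mP_\star(E_m\mid\mathcal F_m)$ diverges with positive probability. Indeed, otherwise the sum would be bounded on an event $V$ of probability at least $5/6$, whereas its integral over $V$ is at least

$$\sum_m\frac{a_m}4P_\star(V\setminus N_m)\ge\sum_m\frac{a_m}{24}=\infty .$$

Each $E_m$ is determined by the data up to the next value of $m$. Lévy's conditional Borel–Cantelli lemma therefore shows that infinitely many $E_m$ occur with positive probability. By (20),

$$P_\star\Big(\liminf_n\Pi(A_\varepsilon\mid X_{1:n})\le2K_0/K\Big)>0 .$$

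The lower limit is invariant under finite permutations of the data, so it is almost surely constant by the Hewitt–Savage law. Neither $\varepsilon$ nor $K_0$ depends on $K$. Letting $K\to\infty$ shows that the constant is zero. ∎

For separated models, consistency in probability also has an exact criterion.

**Theorem 4.** *Under Assumptions 1 and 2, the posterior is consistent in probability if $s^\kappa\tau(s)\to0$. If the model is separated, this condition is also necessary.*

*Proof.* Sufficiency follows from the first half of the preceding proof, because the right side of (13) tends to zero.

If the condition fails, monotonicity of $\tau$ gives a subsequence on which $\tau(Ln)\ge cn^{-\kappa}$. Along it, (5) and Lemma 4 give $B_n(H_n)\ge cn^{-\kappa}$ with probability tending to one. In a separated model, (8) gives $G_n=O_{P_\star}(n^{-p/2-\kappa})$, and $W_n=O_{P_\star}(1)$. For large $n$ in the subsequence, the odds in (9) thus exceed a positive constant with probability at least $1/2$. ∎

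Combining Theorems 3 and 4 with Lemma 5 and (7) proves the following.

**Corollary 1.** *For the priors of Section 3, let $w_j=\Pi(j\le\theta<j+1)$. At any background density, each property below is equivalent to the condition in the second column. If $\theta$ has an eventually nonincreasing prior density, it is also equivalent to the condition in the third.*

| Property | General prior | Eventually nonincreasing density |
|---|---|---|
| Strong consistency in (C) | $\sum_jw_j\ln^{1/4}(1/w_j)<\infty$ | $\int\ln^{1/4}(e+\theta)\,\mathrm d\Pi<\infty$ |
| Consistency in probability in (C) | $s^{1/4}\tau(s)\to0$ | $(\ln t)^{1/4}\,\Pi(\theta>t)\to0$ |
| Strong consistency in (S) | $\sum_jw_j\ln^{1/2}(1/w_j)<\infty$ | $\int\ln^{1/2}(e+\theta)\,\mathrm d\Pi<\infty$ |

None of these conditions involves $\lambda_\star$, so each property holds at every background density or at none. The two modes of consistency differ. In (C), take an eventually decreasing density with

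$$\Pi(\theta>t)\asymp\frac{1}{(\ln t)^{1/4}\ln\ln t}.$$

The posterior mass of every Hellinger ball around the truth then tends to one in probability, while the mass of some ball has lower limit zero almost surely.

Our last result shows that the criterion is not peculiar to trigonometric functions. Bariletto, Flores and Walker (2025) prove consistency under KL support when no sequence in the model converges to the truth weakly without converging in Hellinger distance. Any bounded sequence that violates their condition produces the same boundary.

**Corollary 2.** *Let $p=0$. Suppose that $\mathbb G_0$ is relatively compact in $L^2(F_\star)$ and that, with a prior $\nu_0$, it satisfies Assumptions 1 and 2 as a single band. Let $g_1,g_2,\dots$ be uniformly bounded $F_\star$-densities whose distributions converge weakly to $F_\star$, with $\inf_jd_h(g_j,f_\star)>0$. There is a subsequence, again denoted $(g_j)$, with the following property: for all probability weights with $w_0>0$, the prior $w_0\nu_0+\sum_{j\ge1}w_j\delta_{g_j}$ is strongly consistent if and only if (10) holds.*

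*Proof.* Bounded continuous functions are dense in $L^2(F_\star)$, so $g_j-1\to0$ weakly in that space. The convergence is uniform against relatively compact sets. We can therefore choose a subsequence of distinct densities outside $\mathbb G_0$ such that

$$\Big|\int(g_j-1)g\Big|\le2^{-j}\qquad\text{for all }g\in\mathbb G_0\cup\{g_1,\dots,g_{j-1}\}.$$

Make each $g_j$ a band. Since $\|g_j-1\|$ is bounded below, Assumption 2 holds, and so does Assumption 1(b) with the test function $(g_j-1)/b$. For Assumption 1(c), relate $j$ and $k$ if they are equal or both at most $3\log_2n$, and note that $\int(g_j-1)g_k=\int(g_k-1)g_j$. Theorem 3 now applies. ∎

## 5 Conclusion

Under Assumptions 1 and 2, strong consistency is decided by two features of the prior: its local dimension $2\kappa$ at the truth, and the $\kappa$th moment of the information needed to specify a band. The positions of the light bands play no role. In particular, failure can occur in an elementary finite-dimensional model, under a smooth decreasing prior, at a continuum of true densities.

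The criterion also supports the practical optimism of Bariletto and Walker (2025) for these models. By the upper bound in (7), a finite logarithmic moment of the frequency guarantees strong consistency at every background density in (C) and (S), for the priors of Section 3. The priors that fail have extremely heavy tails, although they need not be designed around a particular truth.

### 5.1 Future work

Our results leave two natural cases open. With several unknown frequencies, bands that share one frequency remain correlated, so Assumption 1(c) need not hold. In model (S), weak signals at all frequencies contribute to every neighborhood of the truth. The model is then generally not separated, and Theorem 4 gives only a sufficient condition for consistency in probability.
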